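\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{hypothesis}{LWE hypothesis}

\newcommand{\MC}{\mathcal{MC}}
\newcommand{\SR}{\mathcal{SR}}
\newcommand{\TA}{\mathcal{TA}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\Z}{\mathbb{Z}}

\DeclareMathOperator\conv{conv}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\sign{sign}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\vol{vol}

\begin{document}

\title{Accessible inner approximations of the Max-Cut polytope have negligible volume if Learning With Errors is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The trigonometric approximation is a star-like subset of the Max-Cut polytope with an easy membership test, but it
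misses almost all of the volume of the polytope. We prove that this is unavoidable if Learning With Errors is hard for
polynomial-size circuits. Under this hypothesis, every inner approximation with a polynomial-time membership test has
relative volume below any inverse power of the matrix size \(n\). Under the same hypothesis, the best factor \(\gamma\)
for which a polynomial-time algorithm can round most correlation matrices \(X\) to a random sign vector with
\(\E xx^T \preceq \gamma X\) is \(n^{1+o(1)}\), although \(\gamma = 1\) is known to be feasible. Without any hypothesis,
we prove that inner approximations which admit a stable rounding have relative volume \(\exp(-\Omega(n^2))\). The
trigonometric approximation is one of them and attains this order.
\end{abstract}

Keywords: Max-Cut polytope, Trigonometric Approximation, Learning With Errors, Overlap Gap Property

MSC 2020: 90C27, 90C20, 68Q17, 60B20

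\section{Introduction}

Many hard combinatorial problems ask for the largest value of a quadratic form \(x^T A x\) on the sign vectors
\(x \in \{-1,1\}^n\). With the notation \(\langle A, X \rangle = \tr AX\), this value is the maximum of
\(\langle A, . \rangle\) on the \textit{Max-Cut polytope} \cite{DezaLaurent}
\[
	\MC = \conv \{ xx^T ~|~ x \in \{-1,1\}^n \}.
\]

The polytope lies between two sets which are easy to describe. The outer one is the set of correlation matrices and
the inner one is the \textit{trigonometric approximation},
\[
	\SR = \{ X \succeq 0 ~|~ \diag X = 1 \}, \qquad \TA = \{ \mathbf{f}(S) ~|~ S \in \SR \},
\]
where \(\mathbf{f}\) applies \(\frac{2}{\pi} \arcsin\) to each entry. The inclusion \(\TA \subset \MC\) comes from
hyperplane rounding \cite{GW}: if \(g\) is a standard Gaussian vector and \(x = \sign(S^{1/2} g)\), then
\(\E xx^T = \mathbf{f}(S)\). Nesterov's \(\pi/2\) theorem \cite{Nesterov} rests on the inequality
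\begin{equation}
	\E xx^T \succeq \frac{2}{\pi} S.
	\label{eqn:nesterov}
\end{equation}

Hirschfeld \cite{Hirschfeld} studied \(\TA\) as a substitute for \(\MC\). Its convex hull is \(\MC\), and it is
algorithmically accessible, since membership only depends on the smallest eigenvalue of \(\mathbf{f}^{-1}(X)\). Ageron
\cite{Ageron} proved Hirschfeld's conjecture that it is star-like.

How much of the polytope is lost in this substitution has been determined recently. Let
\[
	\nu(\T) = \frac{\vol \T}{\vol \SR},
\]
where volumes are taken in the entries above the diagonal. Answering a question of Avis, Devroye and Deza \cite{ADD},
Hansen \cite[Theorems 1 and 6]{Hansen} showed that
\begin{equation}
	\nu(\MC) \longrightarrow 1, \qquad \nu(\TA) \sim \left( \frac{2}{\pi} \right)^{n(n-1)/2} e^{n/4}.
	\label{eqn:hansen}
\end{equation}
In volume, the outer approximation is therefore nearly exact, while the inner one misses almost everything. One would
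like to replace \(\TA\) by an accessible subset which contains a good part of \(\MC\). The NP-completeness of membership
in \(\MC\) \cite{AvisDeza} does not forbid this, because the hard instances could be very rare.

In this work, we prove that no such subset exists if the Learning With Errors (LWE) problem is hard, as is commonly
assumed in lattice cryptography. Thus a uniformly random correlation matrix almost always belongs to \(\MC\), but an
efficient algorithm can almost never certify that it does. Under the same hypothesis we bound the volume of the inner
approximations over which one can optimize by \(\exp(-n^{1/2 - o(1)})\), and we show that efficiently reversing
(\ref{eqn:nesterov}) for typical matrices costs a factor \(n^{1+o(1)}\). Finally we prove unconditionally that the order
\(n^2\) in the exponent of \(\nu(\TA)\) is optimal among inner approximations with a stable rounding.

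\section{Accessible inner approximations}

This section contains the definitions, the results and their relation to earlier work.

We write \(|.|\) for the Euclidean norm and \(\|.\|\), \(\|.\|_F\), \(\|.\|_1\) for the operator, Frobenius and trace
norms. The letters \(c\) and \(C\) denote positive absolute constants which may change from line to line, and \(n\) is
always large. A function of \(n\) is \textit{negligible} if it is \(O(n^{-a})\) for every \(a\). An \textit{inner
approximation} is a nonempty measurable set \(\T \subset \MC\), given for each \(n\). All bounds are proved for
\(\nu(\T)\). We need (\ref{eqn:hansen}) only to read them as bounds on \(\vol \T / \vol \MC\).

Algorithms may use advice of polynomial length, so they can be viewed as circuits of polynomial size. They receive a
real matrix \(X\) through its truncation \(\widetilde{X}\) to \(p\) binary digits, where \(p \geqslant n\) is any fixed
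polynomial in \(n\). We call \(\T\) \textit{accessible} if, for some \(\varepsilon > 0\), a polynomial-time test
\begin{itemize}
	\item accepts \(\widetilde{X}\) for every \(X \in \T\), and
	\item rejects every matrix whose distance to \(\MC\) in operator norm exceeds \(n^{-1-\varepsilon}\).
\end{itemize}
On all other matrices the test may answer anything. The set \(\TA\) is accessible. It suffices to check numerically that
\(\widetilde{X}\) is symmetric with unit diagonal and entries in \([-1,1]\), and that
\(\mathbf{f}^{-1}(\widetilde{X}) \succeq -2^{-n/2} I\). As \(\arcsin\) is H\"older continuous, the accepted matrices are
exponentially close to \(\TA\).

We now state the hardness assumption. Let \(q\) be a prime and let \(\chi\) be the law of the integer nearest to a
centered Gaussian variable of variance \(k\). An \textit{LWE matrix} is a random matrix
\[
	( A ~|~ z - A s' ) \in \Z_q^{n \times k},
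\]
where \(A\) is uniform in \(\Z_q^{n \times (k-1)}\), the entries of \(s'\) and \(z\) have law \(\chi\), and all these are
independent.

\begin{hypothesis}
For every \(a\) there is a negligible function \(\beta_a(k)\) with the following property. If \(n \leqslant k^a\) and
\(k \leqslant q \leqslant k^a\), the probabilities that a circuit of size at most \(k^a\) accepts an LWE matrix and a
uniform element of \(\Z_q^{n \times k}\) differ by at most \(\beta_a(k)\).
\end{hypothesis}

By the reductions of Regev \cite{Regev} and of Applebaum, Cash, Peikert and Sahai \cite{ACPS}, this follows from a
worst-case assumption. It can fail only if, in infinitely many dimensions, quantum circuits of polynomial size approximate
the length of the shortest nonzero vector of \textit{every} lattice within a polynomial factor.

Our volume bounds all come from one construction. Given a Gaussian matrix \(G\), it produces an exactly uniform
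correlation matrix which nearly annihilates \(G\), up to a rescaling of the rows that is known before \(G\) is seen.

\begin{lemma}
\label{lemma:coupling}
Let \(\log^2 n \leqslant K \leqslant n/144\) and let \(G\) be a standard Gaussian \(n \times K\) matrix. There are a random
variable \(\zeta\) independent of \(G\), a diagonal matrix \(\Delta = \Delta(\zeta)\), a matrix \(X = X(\zeta, G)\) and a
set of pairs \((\zeta, G)\), called regular, with the following properties.
\begin{enumerate}
	\item[(a)] \(X\) is uniformly distributed on \(\SR\), and \(\|\Delta - I\| \to 0\) in probability.
	\item[(b)] The pair \((\zeta, G)\) is regular with probability at least \(1 - e^{-cK}\). For regular pairs we have
	\(1/2 \leqslant \Delta_{ii} \leqslant 2\), \(\|G\| \leqslant 2\sqrt{n}\), \(\|X\| \leqslant C\) and
	\[
		\| X^{1/2} \Delta G \| \leqslant C K / \sqrt{n}.
	\]
	\item[(c)] For regular pairs, polynomially accurate knowledge of \(\zeta\) and \(G\) determines \(X\) efficiently:
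	\(X\) can be computed within \(2^{-m}\) from their binary digits in time polynomial in \(n\) and \(m\). If
	\((\zeta, G)\) and \((\zeta, G')\) are regular, then
	\[
		\|X(\zeta, G) - X(\zeta, G')\| \leqslant C \|G - G'\| / \sqrt{n}.
	\]
\end{enumerate}
\end{lemma}

From Lemma \ref{lemma:coupling} we derive the main theorem.

\begin{theorem}
\label{thm:accessible}
Under the LWE hypothesis, \(\nu(\T)\) is negligible for every accessible inner approximation \(\T\). If moreover
\(\beta_a(k) = O(\exp(-k^\theta))\) for some \(\theta > 0\) and all \(a\), then \(\nu(\T) \leqslant \exp(-n^{\theta'})\)
for some \(\theta' > 0\) and all large \(n\).
\end{theorem}

When one can optimize over \(\T\), as with tractable linear or semidefinite descriptions, the plain hypothesis already
gives a stretched exponential bound.

\begin{theorem}
\label{thm:convex}
Let \(\T\) be an inner approximation such that \(\inf_{Y \in \T} \langle A, Y \rangle\) can be computed within \(1/n\) in
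polynomial time for rational \(A\). Under the LWE hypothesis, \(\nu(\T) \leqslant \exp(-n^{1/2 - \varepsilon})\) for every
\(\varepsilon > 0\) and all large \(n\).
\end{theorem}

A \textit{rounding algorithm} is a randomized polynomial-time algorithm which maps \(\widetilde{X}\) to a sign vector
\(x\). By (\ref{eqn:hansen}), almost every \(X \in \SR\) equals \(\E xx^T\) for some random sign vector. The next result
says how far rounding algorithms stay from this.

\begin{theorem}
\label{thm:rounding}
\begin{enumerate}
	\item[(i)] Under the LWE hypothesis, for every rounding algorithm and every \(\varepsilon > 0\), the set of
	\(X \in \SR\) for which
	\[
		\E xx^T \preceq n^{1-\varepsilon} X + n^{-1-\varepsilon} I
	\]
	has negligible measure \(\nu\).
	\item[(ii)] There is a rounding algorithm with \(\E xx^T \preceq (n \log^4 n) X\) on a set of measure
	\(\nu = 1 - o(1)\).
\end{enumerate}
\end{theorem}

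Part (ii) is a short consequence of known properties of the Gram--Schmidt walk \cite{BDGL, HSSZ}. It shows that the
exponent of the factor in (i) is sharp.

The last result involves neither a hypothesis nor a running time. Let \(\psi\) be a nondecreasing function on
\([0, \infty)\), independent of \(n\), with \(\psi(t) \to 0\) as \(t \to 0\). We call \(\T\) \textit{\(\psi\)-stable} if to
each \(X \in \T\) one can attach a law \(\mu_X\) on sign vectors with \(\E xx^T = X\), in such a way that any two laws
\(\mu_X\) and \(\mu_Y\) have a coupling \((x, y)\) with
\[
	\frac{1}{n} \, \E \# \{ i ~|~ x_i \neq y_i \} \leqslant \psi \left( \frac{\|X - Y\|_1}{n} \right).
\]

\begin{theorem}
\label{thm:stable}
For every \(\psi\) there is \(c_\psi > 0\) such that every \(\psi\)-stable inner approximation satisfies
\(\nu(\T) \leqslant \exp(-c_\psi n^2)\) for large \(n\). The set \(\TA\) is \(\psi\)-stable for \(\psi(t) = \sqrt{t}\).
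\end{theorem}

The closest earlier result is due to Vafa and Vaikuntanathan \cite{VV}. They deduce from lattice assumptions that it is
hard to find a sign vector \(x\) with \(G^T x\) very small, for a tall Gaussian matrix \(G\). Two ideas used below appear
in their paper and build on \cite{MR, BRST}: lifting residues to Gaussian variables, and using the integrality of \(x\) to
detect a hidden relation. What we add is Lemma \ref{lemma:coupling}, which reaches the uniform law on \(\SR\) with the
required precision, a parity shift which turns the hidden relation into a valid inequality for \(\MC\), and the product
argument behind Theorem \ref{thm:convex}.

Hiding a vector near an extreme eigenspace is the method of Bandeira, Kunisky and Wein \cite{BKW}, whose conditional lower
bound concerns outer relaxations of \(\MC\). Del Pia \cite{DelPia} uses LWE to prove hardness of integer programming over
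polytopes of Chv\'atal rank one. The proof of Theorem \ref{thm:stable} combines Lemma \ref{lemma:coupling} and
concentration of measure with an overlap gap argument, of the kind developed for the symmetric perceptron in \cite{GKPX}.
We select points along a path as in \cite{Wein, BreslerHuang}, and we bound the probability of a whole path from below as
in \cite{HuangSellke}.

\section{Proof of the lemma}

This section is devoted to Lemma \ref{lemma:coupling}. We use two facts about standard Gaussian matrices.
\begin{itemize}
	\item In size \(a \times b\) with \(a \geqslant b\), all singular values are within \(\sqrt{b} + t\) of \(\sqrt{a}\),
	except with probability \(2e^{-t^2/2}\) \cite{DS}. The case \(b = 1\) bounds the norm of a Gaussian vector.
	\item In size \(m \times m\) and for \(j \leqslant m/2\), the \(j\)-th smallest singular value is at most
	\(Cj/\sqrt{m}\), except with probability \(Ce^{-cj^2}\) \cite{Szarek}.
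\end{itemize}

\begin{proof}[\textsc{Proof.}]
Let \(Z\) be a standard Gaussian \(n \times (n+1)\) matrix and \(W_0 = ZZ^T/(n+1)\). For \(W \succ 0\) with diagonal part
\(D\), put \(N(W) = D^{-1/2} W D^{-1/2}\). The density of \(W_0\) on the positive definite cone is proportional to
\(\exp(-(n+1) \tr W / 2)\), which depends on the diagonal only. Hence \(N(W_0)\) is uniform on \(\SR\).

By orthogonal invariance we may write \(W_0 = O \Lambda O^T\), where \(\Lambda\) is diagonal with entries
\(\lambda_1 \leqslant \dots \leqslant \lambda_n\) and \(O\) is a Haar orthogonal matrix independent of \(\Lambda\). We take
\(\zeta = (O, \Lambda)\), and we let \(\Delta\) be the square root of the diagonal part of \(W_0\). The first fact gives
\(\|\Delta - I\| \to 0\) in probability.

Let \(U_0\) consist of the first \(K\) columns of \(O\), and define
\[
	U = G (G^T G)^{-1/2}, \quad V = U_0 - U, \quad P = (I - U^T U_0)^{-1}, \quad H = I - V P V^T.
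\]
The column spaces of \(U\) and \(U_0\) almost surely meet only at \(0\), so \(P\) exists. The matrix \(H\) is a block
Householder transformation \cite{SunBischof}. It is orthogonal because \(V^T V = P^{-1} + P^{-T}\), and \(H U_0 = U\)
because \(V^T U_0 = P^{-1}\). We set
\[
	W = H W_0 H^T, \qquad X = N(W).
\]

For a fixed orthogonal \(Q\), replacing \((O, G)\) by \((QO, QG)\) preserves the law of \((O, \Lambda, G)\) and replaces
\(W\) by \(Q W Q^T\). Given \(\Lambda\), the matrix \(W\) therefore has spectrum \(\Lambda\) and an orthogonally invariant
law. So \(W\) has the same law as \(W_0\), which proves (a).

Call \((\zeta, G)\) regular if the following conditions hold, where \(e_i\) are the coordinate vectors.
\begin{enumerate}
	\item \(\|W_0\| \leqslant 9\), and the diagonal entries of \(W_0\) and \(W\) lie in \([1/2, 2]\).
	\item \(\lambda_K \leqslant C K^2/n^2\).
	\item The singular values of \(G\) lie in \([\sqrt{n}/2, 2\sqrt{n}]\), and \(\|G^T U_0\| \leqslant 3\sqrt{K}\).
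	\item For all \(i\), the norms of \(U^T e_i\), \(U^T W_0 e_i\) and \(U_0^T e_i\) are at most \(C\sqrt{K/n}\).
\end{enumerate}
Each condition fails with probability at most \(Cne^{-cK}\). For 1 and 3 this is the first fact. For 2, add a row to
\(Z\) and use the second fact with \(j = K + 1\), together with eigenvalue interlacing. For 4, apply the first fact to the
Gaussian vectors \(G^T e_i\) and \(G^T W_0 e_i\) conditionally on \(\zeta\), use 1 and 3, and note that \(U_0\) has the same
law as \(U\). Since \(K \geqslant \log^2 n\), the factor \(Cn\) can be absorbed in the exponential.

Fix a regular pair. Then \(\|X\| \leqslant 18\) and \(\|U^T U_0\| \leqslant 6\sqrt{K/n} \leqslant 1/2\), so
\(\|P\| \leqslant 2\). The columns of \(U_0\) are eigenvectors of \(W_0\), hence
\(|U_0^T W_0 e_i| \leqslant 9 |U_0^T e_i|\). It follows that the vectors \(V^T W_0 e_i\) and \(y = P^T V^T e_i\) have norm
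at most \(C\sqrt{K/n}\). As \(H^T e_i = e_i - V y\), we obtain
\[
	|W_{ii} - (W_0)_{ii}| = |y^T V^T W_0 V y - 2 y^T V^T W_0 e_i| \leqslant C K / n.
\]
If \(D\) is the diagonal part of \(W\), this gives \(\|D^{-1/2} \Delta - I\| \leqslant CK/n\). Moreover the columns of
\(G\) lie in the span of those of \(U = H U_0\), which are eigenvectors of \(W\) for \(\lambda_1, \dots, \lambda_K\).
Therefore
\[
	\|X^{1/2} \Delta G\| = \|W^{1/2} D^{-1/2} \Delta G\|
	\leqslant \left( \sqrt{\lambda_K} + 3 \|D^{-1/2} \Delta - I\| \right) \|G\| \leqslant \frac{CK}{\sqrt{n}},
\]
which proves (b).

Finally, \(X\) is obtained from \(W_0\), \(U_0\) and \(G/\sqrt{n}\) by a fixed number of operations. These are sums,
products and diagonal parts of matrices of bounded norm, the inversion of a matrix within \(1/2\) of \(I\), and inverse
square roots of symmetric matrices with spectrum in \([1/4, 4]\). On these domains, and on small neighborhoods of them,
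each operation is Lipschitz in operator norm with an absolute constant. The last two are given by geometrically convergent
power series. This proves (c).
\end{proof}

\section{Proof of the conditional bounds}

We now prove Theorems \ref{thm:accessible}, \ref{thm:convex} and \ref{thm:rounding}. In all three we may assume
\(\varepsilon < 1/2\). Let \(k = \lfloor n^{\varepsilon/10} \rfloor\) and let \(q\) be a prime between \(n^2\) and
\(2n^2\).

Call a matrix \(M \in \Z^{n \times k}\), or its residue modulo \(q\), \textit{planted} if
\[
	M s \equiv z \pmod q
\]
for some integer vectors \(s\) and \(z\) with entries in \([-k, k]\) and \(s_k = 1\). An LWE matrix is planted, with
\(s = (s', 1)\), except with probability \(2(n+k)e^{-k/2}\). Under the LWE hypothesis, a circuit of size polynomial in
\(n\) which rejects all planted residues can thus accept at most a fraction
\[
	\beta = \beta_a(k) + 2(n+k)e^{-k/2}
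\]
of \(\Z_q^{n \times k}\). Here \(a\) depends only on \(\varepsilon\) and on the polynomial, and \(\beta\) is negligible in
\(n\).

Let \(J\) be the \(n \times k\) matrix with a single nonzero entry \(J_{1k} = 1\). To \(M\) we associate
\[
	R = J + \frac{2}{q} M.
\]

\begin{lemma}
\label{lemma:valid}
If \(M\) is planted, then \(\langle R R^T, Y \rangle \geqslant \dfrac{1}{4k^3}\) for all \(Y \in \MC\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
Write \(Ms = qw + z\) with \(w \in \Z^n\). Then \(Rs = b + 2z/q\), where \(b = e_1 + 2w\). For each sign vector \(x\) the
integer \(b^T x\) is odd, so \(b^T Y b \geqslant 1\) on \(\MC\). The columns of \(Y^{1/2}\) are unit vectors, hence
\[
	|Y^{1/2} R s| \geqslant 1 - \frac{2nk}{q} \geqslant \frac{1}{2}.
\]
The claim follows from \(|s|^2 \leqslant k^3\) and \(\langle RR^T, Y \rangle = \|Y^{1/2} R\|_F^2\).
\end{proof}

Next we read a matrix \(M\) in the digits of a Gaussian matrix. Given \(\zeta\) and a real \(n \times k\) matrix
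\(\Gamma\), define entry by entry
\[
	M = \lfloor q (k \Delta \Gamma - J/2) \rfloor.
\]
The entries of \(R - 2k \Delta \Gamma\) are then at most \(2/q\) in absolute value. If \((\zeta, G)\) is regular and
\(\Gamma\) consists of \(k\) of the \(K\) columns of \(G\), Lemma \ref{lemma:coupling}(b) gives
\begin{equation}
	\|R\|_F^2 \leqslant C k^3 n, \qquad \langle R R^T, X \rangle \leqslant C k^3 K^2 / n.
	\label{eqn:small}
\end{equation}

Consider a possibly randomized circuit, which may depend on \(\zeta\) and whose size is bounded by a fixed polynomial in
\(n\). For each position \((i,j)\) it receives \(M_{ij}\) and polynomially many digits of \(\Gamma_{ij}\). If
\(|\Gamma_{ij}| > 2\sqrt{n}\), it receives an error symbol instead and rejects. We call the circuit \textit{sound} if it
never accepts when \(M\) is planted.

\begin{lemma}
\label{lemma:sound}
Assume the LWE hypothesis and fix \(\zeta\) with \(1/2 \leqslant \Delta_{ii} \leqslant 2\) for all \(i\). If \(\Gamma\) is
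standard Gaussian, a sound circuit accepts with probability at most \(2\beta\).
\end{lemma}

\begin{proof}[\textsc{Proof.}]
By Poisson summation, the fractional part of a Gaussian variable with standard deviation \(\sigma \geqslant k/2\) has
density at most
\[
	1 + 2 \sum_{j \geqslant 1} e^{-2\pi^2 \sigma^2 j^2} \leqslant 1 + e^{-k^2}.
\]
The entries of \(M\) are independent, so \(M \bmod q\) takes each value with probability at most
\((1 + e^{-k^2})^{nk} q^{-nk} \leqslant 2 q^{-nk}\).

For each position \((i,j)\) and each \(u \in \Z_q\), draw independently a number \(g_{ij}(u)\) from the law of
\(\Gamma_{ij}\) conditioned on \(M_{ij} \equiv u\). If \(M'\) is an independent matrix with the law of \(M \bmod q\), then
\((g_{ij}(M'_{ij}))\) has the law of \(\Gamma\).

Now fix all the numbers \(g_{ij}(u)\) and the random bits of the circuit. The inputs derived from these \(nkq\) numbers fit
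in a table of polynomial size. Looking up \(M'\) in this table and running the circuit is a computation of polynomial size
which rejects every planted \(M'\). It accepts at most a fraction \(\beta\) of the residues, so it accepts \(M'\) with
probability at most \(2\beta\). It remains to average over the table and the random bits.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:accessible}.}]
Apply Lemma \ref{lemma:coupling} with \(K = k\) and take \(\Gamma = G\). Each off-diagonal entry of \(X\) is distributed as
a coordinate of a uniform unit vector of \(\mathbb{R}^{n+1}\), so its density is at most \(\sqrt{n}\). Except with
probability \(2^{-n/2}\), none of these entries is within \(2^{-p-n}\) of a multiple of \(2^{-p}\). Let \(\mathcal{G}\) be
the event that this holds and that \((\zeta, G)\) is regular. By Lemma \ref{lemma:coupling}(c), a circuit of polynomial
size computes a symmetric matrix \(X'\) with unit diagonal which equals \(\widetilde{X}\) on \(\mathcal{G}\).

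Let the circuit accept if the test for \(\T\) accepts \(X'\) and if
\[
	\|R\|_F^2 \leqslant k^4 n, \qquad \langle RR^T, X' \rangle \leqslant \frac{1}{8k^3}.
\]
Whenever it accepts, there is \(Y \in \MC\) with \(\|Y - X'\| \leqslant n^{-1-\varepsilon}\), and
\[
	\langle RR^T, Y \rangle \leqslant \frac{1}{8k^3} + k^4 n^{-\varepsilon} < \frac{1}{4k^3}.
\]
By Lemma \ref{lemma:valid} the circuit is sound.

If \(\mathcal{G}\) holds and \(X \in \T\), the circuit accepts, by (\ref{eqn:small}) and because \(k^8 = o(n)\) and
\(\|X - \widetilde{X}\| \leqslant n2^{-n}\). Since \(X\) is uniform on \(\SR\), Lemma \ref{lemma:sound} gives
\[
	\nu(\T) \leqslant 2\beta + e^{-ck} + 2^{-n/2},
\]
and both assertions follow.
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:convex}.}]
Consider the circuit which computes \(\inf_{Y \in \T} \langle RR^T, Y \rangle\) within \(1/n\) and accepts if the result is
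at most \(1/(8k^3)\). It is sound by Lemma \ref{lemma:valid}. Note that it does not need to know \(X\).

Let \(L = \lceil n^{1/2 - \varepsilon} \rceil\). Apply Lemma \ref{lemma:coupling} with \(K = kL\) and cut \(G\) into \(L\)
blocks of \(k\) columns. If \((\zeta, G)\) is regular and \(X \in \T\), then by (\ref{eqn:small}) the infimum associated
with each block is at most \(C k^5 n^{-2\varepsilon} = o(k^{-3})\). So the circuit accepts all \(L\) blocks. Given
\(\zeta\), the blocks are independent. Lemma \ref{lemma:sound} therefore yields
\[
	\nu(\T) \leqslant (2\beta)^L + e^{-ckL} \leqslant e^{-L}. \qedhere
\]
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{thm:rounding}.}]
For (i), take \(K = k\) and compute \(X'\) as in the proof of Theorem \ref{thm:accessible}. Run the rounding algorithm on
\(X'\) and accept if it returns a sign vector \(x\) with \(|R^T x|^2 < 1/(4k^3)\). This circuit is sound by Lemma
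\ref{lemma:valid} applied to \(Y = xx^T\). If \(\mathcal{G}\) holds and \(X\) is in the set under consideration, then by
(\ref{eqn:small}) the mean over the random bits satisfies
\[
	\E |R^T x|^2 \leqslant n^{1-\varepsilon} \langle RR^T, X \rangle + n^{-1-\varepsilon} \|R\|_F^2
	\leqslant C k^5 n^{-\varepsilon} \leqslant \frac{1}{8k^3}.
\]
The circuit then accepts with probability at least \(1/2\). So the set has measure at most
\(4\beta + e^{-ck} + 2^{-n/2}\).

For (ii), we use the covariance bound of Harshaw, S\"avje, Spielman and Zhang \cite{HSSZ} for the Gram--Schmidt walk
design with parameter \(1/2\). Given \(Q \succ 0\) with largest diagonal entry \(\xi\), this design draws in polynomial
time a sign vector with
\[
	\E xx^T \preceq 2 (I + Q/\xi)^{-1} \preceq 2 \xi Q^{-1}.
\]
We apply it to \(Q = \widetilde{X}^{-1}\), and we represent the uniform matrix as \(X = N(W_0)\), with
\(W_0 = O \Lambda O^T\) as in Section 3.

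Each diagonal entry of \((ZZ^T)^{-1}\) is the inverse squared distance from a row of \(Z\) to the span of the other rows.
It is thus the inverse of a chi-squared variable with two degrees of freedom, and it exceeds \(t\) with probability at most
\(1/(2t)\). With probability \(1 - o(1)\) none of these entries exceeds \(n^2\), and their truncations at \(n^2\) have mean
\(O(\log n)\). By Markov's inequality, \(\tr W_0^{-1} \leqslant n^2 \log^2 n\) with probability \(1 - o(1)\). With
probability \(1 - o(1)\) we also have \(O_{ij}^2 \leqslant C \log n / n\) and \((W_0)_{ii} \leqslant 2\) for all \(i, j\).
Then
\[
	(X^{-1})_{ii} = (W_0)_{ii} \sum_j \frac{O_{ij}^2}{\lambda_j} \leqslant C n \log^3 n.
\]
In particular \(X \succeq n^{-3} I\). Hence \(X/2 \preceq \widetilde{X} \preceq 2X\), and exponentially small errors in the
random choices of the walk only affect constants. We conclude that \(\E xx^T \preceq (C n \log^3 n) X\).
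\end{proof}

Lemma \ref{lemma:valid} only uses that \(Y \in \SR\) satisfies the switched hypermetric inequalities
\(b^T Y b \geqslant 1\), or more generally all such inequalities with \(b \in \Z^n\) of odd sum. Theorems
\ref{thm:accessible} and \ref{thm:convex} therefore remain true when \(\MC\) is replaced by the larger subset of \(\SR\)
defined by all the odd-sum inequalities.

\section{Proof of the unconditional bound}

It remains to prove Theorem \ref{thm:stable}.

\begin{proof}[\textsc{Proof.}]
We begin with the stability of \(\TA\). Let \(X = \mathbf{f}(S)\) and \(Y = \mathbf{f}(S')\) with \(S, S' \in \SR\). The
difference of the \(j\)-th element-wise powers of \(X\) and \(Y\) is the element-wise product of \(X - Y\) with a sum of
\(j\) correlation matrices. Element-wise multiplication by a correlation matrix does not increase the trace norm, so the
sine series gives
\[
	\|S - S'\|_1 \leqslant \frac{\pi}{2} \cosh \left( \frac{\pi}{2} \right) \|X - Y\|_1 \leqslant 4 \|X - Y\|_1.
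\]
Put \(x = \sign(S^{1/2} g)\) and \(y = \sign(S'^{1/2} g)\) with the same \(g\). A random hyperplane separates two unit
vectors with probability at most half their distance. By the Cauchy--Schwarz inequality and the Powers--St{\o}rmer
inequality \(\|S^{1/2} - S'^{1/2}\|_F^2 \leqslant \|S - S'\|_1\) \cite{PS},
\[
	\E \# \{ i ~|~ x_i \neq y_i \} \leqslant \frac{\sqrt{n}}{2} \|S^{1/2} - S'^{1/2}\|_F \leqslant \sqrt{n \|X - Y\|_1},
\]
as required.

Now let \(\T\) be \(\psi\)-stable. Let \(\alpha < 1/144\) be a small absolute constant, to be fixed in Step 4, and put
\(K = \lfloor \alpha n \rfloor\) and \(\delta = \alpha^{3/2}\). Choose \(0 < \eta \leqslant \alpha^3\) with
\(\psi(5\eta) \leqslant \delta/40\). We suppose that
\begin{equation}
	\nu(\T) \geqslant \exp(-\eta^2 n^2 / 64)
	\label{eqn:large}
\end{equation}
for infinitely many \(n\), and derive a contradiction along these values.

Let \(G_0\) be a standard Gaussian \(n \times K\) matrix and let \(G_{t+1} = \rho G_t + \sqrt{1 - \rho^2}\, G'_t\), where
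the \(G'_t\) are independent copies of \(G_0\). Call a sign vector \(x\) a \textit{solution} for \(G\) if
\[
	|G^T x|^2 \leqslant C_1 \alpha^2 K n.
\]
The constants \(\rho = \rho(\eta) \in (0,1)\) and \(C_1\) are fixed in Step 2, and \(C_1\) does not depend on \(\alpha\). A
\textit{path} of length \(m\) is a sequence \(x_0, \dots, x_m\) such that \(x_t\) is a solution for \(G_t\) and
\(|x_t - x_{t-1}|^2 \leqslant \delta n\) for every \(t\). We show that (\ref{eqn:large}) forces long paths to exist with
probability bounded below, and then that this is impossible.

\textit{Step 1: almost all of \(\SR\) is close to \(\T\).} By Section 3, a uniform element of \(\SR\) can be written as
\(BB^T\), where the rows of \(B\) are independent uniform unit vectors of \(\mathbb{R}^{n+1}\). On this product of spheres,
a function which is 1-Lipschitz for \(\|.\|_F\) deviates from its mean by \(u\) or more with probability at most
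\(2e^{-(n-1)u^2/2}\) \cite{Ledoux}. Apply this with \(u = \eta\sqrt{n}/4\) to the distance from \(B\) to the set of points
\(B'\) of the product with \(B'B'^T \in \T\). The bound is smaller than (\ref{eqn:large}), so the mean distance is at most
\(u\), and the distance is less than \(2u\) with probability \(1 - o(1)\). Since
\[
	\|BB^T - B'B'^T\|_1 \leqslant 2\sqrt{n}\, \|B - B'\|_F,
\]
a uniform element of \(\SR\) is within trace distance \(\eta n\) of \(\T\) with probability \(1 - o(1)\). Fix a finite
\(\eta n\)-net \(\T_0 \subset \T\) for the trace norm.

\textit{Step 2: paths of length one.} Take \(\zeta\) independent of the \(G_t\). Let \(X_t = X(\zeta, G_t)\) and let
\(Y_t\) be the point of \(\T_0\) nearest to \(X_t\), ties being broken by a fixed order. With probability \(1 - o(1)\), for
\(t = 0, 1\) the pair \((\zeta, G_t)\) is regular and \(\|X_t - Y_t\|_1 \leqslant 2\eta n\), and moreover
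\[
	\|\Delta - I\| \leqslant \alpha, \qquad \|G_1 - G_0\| \leqslant 2\sqrt{2(1-\rho)n}.
\]
Assume that all this holds. For \(\rho\) close enough to 1, Lemma \ref{lemma:coupling}(c) gives
\(\|X_1 - X_0\| \leqslant \eta\), hence \(\|Y_1 - Y_0\|_1 \leqslant 5\eta n\). Lemma \ref{lemma:coupling}(b) gives
\(\|X_t^{1/2} G_t\| \leqslant C\alpha\sqrt{n}\), hence
\[
	\langle G_t G_t^T, Y_t \rangle \leqslant C \alpha^2 K n + 8 \eta n^2 \leqslant \frac{C_1}{10} \alpha^2 K n
\]
for an absolute constant \(C_1\). Draw \((x_0, x_1)\) from the coupling of \(\mu_{Y_0}\) and \(\mu_{Y_1}\). Under this
coupling, \(\E |G_t^T x_t|^2 = \langle G_t G_t^T, Y_t \rangle\) and
\(\E |x_1 - x_0|^2 \leqslant 4n\psi(5\eta) \leqslant \delta n/10\). By three applications of Markov's inequality,
\((x_0, x_1)\) is a path with overall probability at least \(7/10 - o(1) \geqslant 1/2\).

\textit{Step 3: longer paths.} We may choose the couplings on the finite set \(\T_0\) so that exchanging the two matrices
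exchanges the two vectors, taking the identity coupling for equal matrices. Given \(x_t\), draw \(x_{t+1}\) from the
conditional law in the coupling of \(\mu_{Y_t}\) and \(\mu_{Y_{t+1}}\). Then \(\sigma_t = (\zeta, G_t, x_t)\) is a
stationary reversible Markov chain. The event \(\mathcal{A}\) that \((x_0, x_1)\) is a path is symmetric in \(\sigma_0\)
and \(\sigma_1\), so the operator
\[
	(\Phi \varphi)(\sigma_0) = \E [ \mathbf{1}_{\mathcal{A}} \, \varphi(\sigma_1) ~|~ \sigma_0 ]
\]
is self-adjoint on the \(L^2\) space of the stationary law. For even \(m\), Jensen's inequality for the spectral measure of
the constant function 1 gives
\begin{equation}
	\mathbb{P}(x_0, \dots, x_m \text{ is a path}) = (1, \Phi^m 1)_{L^2} \geqslant (1, \Phi 1)_{L^2}^m \geqslant 2^{-m}.
	\label{eqn:path}
\end{equation}

\textit{Step 4: long paths are unlikely.} Let \(h\) be the binary entropy function in natural logarithms. We fix \(\alpha\)
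so small that
\[
	e C_1 \sqrt{\alpha} \leqslant e^{-8}, \qquad h(4\delta) \leqslant \alpha/2.
\]
Let \(r = \lceil 1/\alpha \rceil\), let \(\ell\) be an even integer with \(1 - \rho^{2\ell} \geqslant \delta\), and let
\(m = r\ell\). These numbers do not depend on \(n\).

Given a path of length \(m\), we select times \(0 = t_0 < \dots < t_r \leqslant m\) and write \(y_j = x_{t_j}\). Let
\(F_j\) be the span of \(y_0, \dots, y_{j-1}\), and let \(t_j\) be the first \(t > t_{j-1}\) such that
\(\dist(x_t, F_j) > \sqrt{\delta n}\) or \(t = t_{j-1} + \ell\). The steps of the path have length at most
\(\sqrt{\delta n}\). So for \(1 \leqslant j \leqslant r\) we have \(t_j - t_{j-1} \leqslant \ell\) and
\begin{align}
	& \dist(y_j, F_j) \leqslant 2\sqrt{\delta n}, \label{eqn:near} \\
	& \dist(y_j, F_j) > \sqrt{\delta n} \quad \text{or} \quad t_j = t_{j-1} + \ell. \label{eqn:far}
\end{align}

We count the sequences \((t_j, y_j)\) with these properties. By (\ref{eqn:near}), \(y_j\) differs in at most \(4\delta n\)
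coordinates from the vector of signs of some element of \(F_j\). An arrangement of \(n\) hyperplanes in dimension at most
\(r\) has \(n^{O(r)}\) faces. Given the previous vectors, there are thus at most
\(n^{O(r)} e^{h(4\delta)n} \leqslant e^{\alpha n}\) choices for \(y_j\). The number of sequences is at most
\(\ell^r 2^n e^{\alpha r n}\).

Fix one of them. The vectors \(G_{t_j}^T y_j \in \mathbb{R}^K\) are jointly Gaussian, and their \(K\) coordinate sequences
are independent and identically distributed. Given the earlier vectors, the \(j\)-th one is therefore Gaussian with
covariance \(v I\) for some \(v\). We claim that \(v \geqslant \delta n\).

In the first case of (\ref{eqn:far}), let \(y'\) be the component of \(y_j\) orthogonal to \(F_j\). The summand
\(G_{t_j}^T y'\) is independent of the family of all \(G_t^T w\) with \(w \in F_j\), and its coordinates have variance
\(|y'|^2 > \delta n\). In the second case, the summand \((G_{t_j} - \rho^\ell G_{t_{j-1}})^T y_j\) is independent of
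\(G_0, \dots, G_{t_{j-1}}\), and its coordinates have variance \((1 - \rho^{2\ell}) n \geqslant \delta n\). This proves the
claim.

The conditional density is thus at most \((2\pi\delta n)^{-K/2}\), and a ball of radius \(\sqrt{uK}\) in \(\mathbb{R}^K\)
has volume at most \((2\pi e u)^{K/2}\). The conditional probability that \(y_j\) is a solution for \(G_{t_j}\) is
consequently at most
\[
	\left( \frac{e C_1 \alpha^2}{\delta} \right)^{K/2} \leqslant e^{-4K} \leqslant e^{-2\alpha n}.
\]
By the union bound, a path of length \(m\) exists with probability at most
\[
	\ell^r 2^n e^{-\alpha r n} \leqslant \ell^r (2/e)^n \longrightarrow 0.
\]
This contradicts (\ref{eqn:path}), and the theorem holds with \(c_\psi = \eta^2/64\).
\end{proof}

For general accessible sets, our upper bounds remain far above the volume \(\exp(-\Theta(n^2))\) of \(\TA\). We do not know
whether an accessible inner approximation can have relative volume \(\exp(-o(n^2))\). By Theorem \ref{thm:stable}, such a
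set would admit no stable rounding.

\end{document}
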